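# Optimal rates of estimation in Barndorff-Nielsen and Shephard models with observed variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine for which Barndorff-Nielsen and Shephard models $n^{-1/2}$ is the optimal rate of estimation, and what replaces it in the others. Returns and instantaneous variance are observed on a fixed grid. The driving process is any nonzero driftless subordinator with a finite fourth moment.

Let $Q$ be the quadratic variation of the variance process over one sampling interval. If the mean reversion changes by $h$ and the driving Lévy measure is kept fixed, the mean squared Hellinger distance between the transition laws is of exact order $E[\min(1,h^2/Q)]$. We construct one estimator that attains the resulting rate without knowing the subordinator and without logarithmic loss. In particular, $n^{-1/2}$ is optimal for the mean reversion if and only if $E[1/Q]<\infty$.

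For the drift of the returns, integrated variance takes the place of $Q$. The risk premium and the leverage always have rate $n^{-1/2}$. We show that these three rates are attained, at each parameter value, when all moments are finite.

**Keywords:** stochastic volatility models with jumps, Hellinger distance, Fisher information, adaptive estimation, martingale estimating functions

## 1 Introduction

In the stochastic volatility models of Barndorff-Nielsen and Shephard [1], BNS models for short, the variance is an Ornstein-Uhlenbeck process driven by a subordinator. Hubalek and Posedel [11] gave an explicit estimator based on returns and variance on a fixed grid. They proved that it is asymptotically normal at rate $n^{-1/2}$ whenever all stationary moments exist.

They also pointed out that the support of the transition law moves with the mean reversion $\lambda$, and that for compound Poisson drivers an atom moves with it. This suggests a question. For which subordinators is $n^{-1/2}$ the right rate, and what is the right rate for the others?

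Earlier work concerns particular estimators or particular innovation laws. An atom allows exact recovery of the autoregressive coefficient, see [9]. The smallest ratio of consecutive observations is studied in [6], and for Ornstein-Uhlenbeck processes in [3, 13]. Its error is of order $n^{-1/a}$ if the innovation density behaves like $u^{a-1}$ at zero; see also [10]. Power singularities in location models are treated in [12]. Adaptive estimation in time series, as in [8], takes finite Fisher information as an assumption. We know of no earlier necessary and sufficient condition for that assumption in terms of the Lévy measure, and of no result giving the optimal rate for a general subordinator.

For independent observations there has been recent progress on adapting to unknown, possibly irregular noise. The papers [4, 5] attain the Hellinger two-point rate for symmetric log-concave mixtures, with a polylogarithmic loss in sample size. Wang and Gao [18] express this rate through dyadic quantile gaps, and attain it, for symmetric log-concave laws and for symmetric unimodal laws with monotone hazard rate. Our innovations are asymmetric, and we impose no shape restriction on them.

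Let $Q$ be the sum of the squared jumps of the variance in one sampling interval, and let $Y$ be the integrated variance over that interval. For $h>0$ put

$$\omega(h)=E\Big[1\wedge\frac{h^2}{Q}\Big],\qquad \chi_\lambda(h)=E\Big[1\wedge\frac{h^2}{Y}\Big],\tag{1}$$

with $h/0=\infty$, and put $\omega(0)=\chi_\lambda(0)=0$. All subordinators below are nonzero and driftless.

This paper makes three contributions. First, the squared Hellinger distance between the innovation of the variance process and its translate by $h$ is of order $\omega(h)$, with constants independent of the subordinator (Theorem 1). Hence its Fisher information is of order $E[1/Q]$.

Secondly, under a fourth moment and with the Lévy measure fixed, we find the order of the Hellinger distance in all four parameters of the bivariate model, on compact parameter sets (Theorem 2). This gives minimax lower bounds (Theorem 3).

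Thirdly, we attain these bounds without knowing the Lévy measure. For $\lambda$ the result is locally uniform and needs four moments (Theorem 4). For the other parameters it is pointwise, and we assume all moments (Theorem 5).

The power behaviour of the innovation law at zero, which governs the earlier results, does not determine the answer in general. We give a model whose innovations have all negative moments, yet in which $\lambda$ can be estimated with error $e^{-n}$ along a subsequence.

Section 2 describes the model. Section 3 computes the Hellinger distance, and Section 4 derives the optimal rates. Section 5 contains examples and Section 6 some remaining questions. Auxiliary inequalities are collected in two appendices.

## 2 The model

### 2.1 The continuous time model

Let $L$ be a nonzero driftless subordinator with Lévy measure $\Pi$, and let $W$ be an independent Brownian motion. The log price $X$ and the variance $V$ solve

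$$dX(t)=(\mu+\beta V(t-))\,dt+\sqrt{V(t-)}\,dW(t)+\rho\,dL(t),\qquad dV(t)=-\lambda V(t-)\,dt+dL(t).\tag{2}$$

We take $V$ stationary, so that $V_0=\int_{-\infty}^0e^{\lambda s}dL(s)$, and write $\pi_\lambda$ for the law of $V_0$. The parameter $\theta=(\lambda,\mu,\beta,\rho)$ ranges over a product $\Theta\subset(0,\infty)\times\mathbb R^3$ of nondegenerate compact intervals.

**Assumption 1.** $\int_1^\infty x^4\,\Pi(dx)<\infty$, or equivalently $E[V_0^4]<\infty$.

This assumption is in force throughout, except in Sections 3.1 and 3.2, where no moments are needed.

### 2.2 Discrete observations

Fix $\Delta>0$. We observe $V_i=V(i\Delta)$ for $0\le i\le n$, and the increments $X_1,\dots,X_n$ of $X$. Let $Y_i$ and $Z_i$ be the integral of $V$ and the increment of $L$ over the $i$-th interval. With $\gamma=e^{-\lambda\Delta}$ and $\epsilon=(1-\gamma)/\lambda$ we have, as in [11],

$$V_i=\gamma V_{i-1}+U_i,\qquad \lambda Y_i=V_{i-1}+Z_i-V_i,\qquad X_i=\mu\Delta+\beta Y_i+\rho Z_i+\sqrt{Y_i}\,W_i.\tag{3}$$

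The pairs $(U_i,Z_i)$ are iid. The $W_i$ are iid standard normal and independent of $L$. We write $U,Y,Z$ for $U_1,Y_1,Z_1$.

Let $J_1\ge J_2\ge\dots$ be the jumps of $L$ in $(0,\Delta]$. Ties are ordered at random, and a finite list is continued by zeros. The ages $\tau_j$ of these jumps at time $\Delta$ are iid uniform on $[0,\Delta]$ and independent of $J=(J_j)$. Thus $Z=\sum J_j$, $Q=\sum J_j^2$, and

$$U=\sum_jJ_je^{-\lambda\tau_j},\qquad Y=\epsilon V_0+\sum_jJ_j\frac{1-e^{-\lambda\tau_j}}{\lambda}.\tag{4}$$

### 2.3 Some remarks

In [1, 11] the process $L$ is written as a subordinator run at speed $\lambda$. We keep $\Pi$, the Lévy measure per unit of calendar time, fixed as $\theta$ varies. Our lower bounds hold even when $\Pi$ is known, and our estimators do not use it.

We write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and use the same notation for random variables. The Fisher information for location of a random variable $R$ is $I(R)$; it is infinite if $R$ has no absolutely continuous density. Positive constants $c,C$ may change from line to line, and $\asymp$ denotes two-sided bounds with such constants. They may depend on $\Delta,\Theta,\Pi$, but in Sections 3.1 and 3.2 they do not depend on $\Pi$.

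The function $\omega$ is nondecreasing and continuous on $(0,\infty)$, with $\omega(0+)=P(Q=0)$. For $k\ge0$,

$$(1\wedge k^2)\,\omega(h)\le\omega(kh)\le(1\vee k^2)\,\omega(h),\tag{5}$$

and $\chi_\lambda$ satisfies the same inequalities. Since $h^2\int_0^{1/h^2}e^{-sQ}ds\asymp1\wedge h^2/Q$, we can compute $\omega$ from the Lévy measure:

$$\omega(h)\asymp h^2\int_0^{1/h^2}\exp\Big(-\Delta\int(1-e^{-sx^2})\,\Pi(dx)\Big)ds.\tag{6}$$

The same integral over $(0,\infty)$ equals $E[1/Q]$.

If $\Pi[x,\infty)>0$, the last jump of size at least $x$ before time $0$ has an exponential age $T_x$ with rate $\Pi[x,\infty)$. Moreover $V_0\ge xe^{-\lambda T_x}$. For infinite $\Pi$ this rate can be made arbitrarily large. Hence, uniformly on $\Theta$,

$$E[\log^+(1/V_0)]\le C,\qquad\text{and, if $\Pi$ is infinite,}\qquad E[1/V_0]\le C,\quad \chi_\lambda(h)\le Ch^2.\tag{7}$$

Finally, $\pi_\lambda$ is self-decomposable, hence absolutely continuous and unimodal [16, Theorems 27.13 and 53.1]. It is weakly continuous in $\lambda$. For such laws weak convergence gives almost everywhere convergence of densities, because the distribution functions are convex and then concave. So $\lambda\mapsto\pi_\lambda$ is continuous in total variation.

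## 3 The Hellinger distance

### 3.1 The upper bound

We condition on the jump sizes and integrate by parts in the jump times, a familiar device from Malliavin calculus for Poisson processes. Put

$$Q^*=\sum_{j\ge7}J_j^2,\qquad T(h)=\Big(1\wedge\frac h{\sqrt Q}\Big)\Big(1\wedge\frac h{\sqrt{Q^*}}\Big).$$

**Lemma 1.** *Fix $J$. Let $w_t\in\mathbb R$ and $\lambda_t$ be affine in $t\in[0,1]$, with $\lambda_t$ in the range allowed by $\Theta$. Put $\Phi_t=w_t+\sum_jJ_je^{-\lambda_t\tau_j}$. If $h>0$ and $h\ge|w_1-w_0|+|\lambda_1-\lambda_0|Z$, then*

$$H^2(\Phi_0,\Phi_1)\le C\,T(h).$$

**Proof.** We may assume $J_1>0$. If $J_j>0$, then $J_je^{-\lambda\tau_j}$ has density $1/(\lambda\Delta x)$ on $[\gamma J_j,J_j]$. This density has total variation at most $C/J_j$.

Split the indices $j\ge2$ into the sets

$$\mathcal A=\bigcup_{k\ge1}\{6k-4,6k-3,6k-2\},\qquad \mathcal B=\bigcup_{k\ge1}\{6k-1,6k,6k+1\}.$$

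Let $R_{\mathcal A}$ and $R_{\mathcal B}$ be the corresponding parts of $\sum J_je^{-\lambda\tau_j}$. By (A3), the sum over the $k$-th triple of either set has Fisher information at most $C/J_{6k+1}^2$. Since $Q^*\le6\sum_{k\ge1}J_{6k+1}^2$, inequality (A4) gives

$$I(R_{\mathcal A})\le C/Q^*,\qquad I(R_{\mathcal B})\le C/Q^*.$$

Now let $\Phi=J_1e^{-\lambda\tau_1}+R$, with $R$ independent of $\tau_1$. For $b\in C^1[0,\Delta]$ and $f\in C_b^1(\mathbb R)$, integration by parts in $\tau_1$ yields

$$|E[b(\tau_1)f'(\Phi)]|\le\frac{C\|b\|_{C^1}}{J_1}\,E\big[|f(J_1+R)|+|f(\gamma J_1+R)|+|f(\Phi)|\big].\tag{8}$$

If $Q^*>0$ and $I(R)\le C/Q^*$, we claim that also

$$|E[b(\tau_1)f'(\Phi)]|\le C\|b\|_{C^1}(QQ^*)^{-1/4}\|f(\Phi)\|_2.\tag{9}$$

When $Q^*>Q/2$, integrate by parts in $R$. This gives the bound $\|b\|_\infty I(R)^{1/2}\|f(\Phi)\|_2$, which suffices.

When $Q^*\le Q/2$, we have $J_1^2\ge Q/12$. The density of $J_1e^{-\lambda\tau_1}$ is at least a constant times the uniform density on its support. So Lemma 6, with $\ell=(1-\gamma)J_1$, bounds the expectation on the right of (8) by

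$$C\big(1+J_1I(R)^{1/2}\big)^{1/2}\|f(\Phi)\|_2.$$

As $J_1^{-2}+J_1^{-1}I(R)^{1/2}\le C(QQ^*)^{-1/2}$, this proves (9).

Write the derivative in $t$ as $\dot\Phi_t=b(\tau_1)+\dot R_{\mathcal A}+\dot R_{\mathcal B}$, where $b$ includes $\dot w_t$. Then $\|b\|_{C^1}$, $|\dot R_{\mathcal A}|$ and $|\dot R_{\mathcal B}|$ are at most $Ch$. We apply (8) and (9) directly to the first term. For the second term we first condition on $(\tau_j)_{j\in\mathcal A}$. Then $\dot R_{\mathcal A}$ is constant, and $R$ is a translate of $R_{\mathcal B}$. The third term is treated symmetrically.

By (8), $|Ef(\Phi_1)-Ef(\Phi_0)|\le Ch\|f\|_\infty/J_1$. This bounds the total variation norm, and hence $H^2$. Combining it with (9) and Lemma 5, we obtain

$$H^2(\Phi_0,\Phi_1)\le C\min\Big(1,\ \frac h{J_1},\ \frac{h^2}{\sqrt{QQ^*}}\Big).$$

If $h^2\le Q^*$, use the third entry. If $h^2\ge Q/2$, use the first. Otherwise $Q^*<h^2<Q/2$, so $J_1^2\ge Q/12$, and we use the second. ∎

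The next lemma shows that removing six jumps from one of the two factors costs only a constant on average.

**Lemma 2.** *$E[T(h)]\le C\omega(h)$ for all $h>0$, with an absolute constant.*

**Proof.** Put $q(r)=P(Q\le r^2)$. By Fubini's theorem,

$$\omega(h)=2h^2\int_h^\infty\frac{q(r)}{r^3}\,dr,\qquad E[T(h)]=h^2\int_h^\infty\!\!\int_h^\infty P(Q\le R^2,\,Q^*\le r^2)\,\frac{dr}{r^2}\frac{dR}{R^2}.\tag{10}$$

The region $r>R$ contributes at most $\omega(h)/2$.

Let $r\le R$. The number $\mathcal N$ of jumps in $(r,R]$ is Poisson, with mean $z$ say. Let $\mathcal E$ be the event that no jump exceeds $R$ and that the squares of the jumps in $(0,r]$ sum to at most $7r^2$. This event is independent of $\mathcal N$. Put $a=P(\mathcal E)e^{-z}$. We have

$$\{Q\le R^2,Q^*\le r^2\}\subset\mathcal E\cap\{\mathcal N\le6\},$$

and the right side has probability at most $a(1+z)^6$.

On $\mathcal E\cap\{\mathcal N=0\}$ we have $Q\le9r^2$, so $a\le q(3r)$. On $\mathcal E\cap\{\mathcal N\le24\}$ we have $Q\le36R^2$, so $a(1+z)^{24}\le24!\,q(6R)$. Therefore

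$$\frac{P(Q\le R^2,Q^*\le r^2)}{rR}\le C\,\frac{q(3r)^{3/4}q(6R)^{1/4}}{rR}\le C\sqrt{\frac rR}\,\Big(\frac{q(3r)}{r^2}+\frac{q(6R)}{R^2}\Big).$$

Integrate against $h^2\,dr\,dR/(rR)$ over $h\le r\le R$. The result is at most $Ch^2\int_h^\infty q(6r)r^{-3}dr\le C\omega(h)$. ∎

### 3.2 The lower bound

Let $F$ be the distribution function of $U$ or of a translate of $U$, and put $\kappa=2^{14}$. We call $y_0\le\dots\le y_K$, with $K\ge1$, *knots of level* $p>0$ if the numbers $p_j=\kappa^jp$ satisfy

$$p_K\ge2^{-20},\qquad F(y_j)\ge p_j/32,\qquad F(y_j-)\le32p_j\qquad(0\le j\le K).$$

If all gaps $d_j=y_j-y_{j-1}$ are positive, define

$$h_*=\Big(\sum_{j=1}^K\frac{\kappa^j}{d_j^2}\Big)^{-1/2},\qquad \varphi(u)=\sum_{j=1}^K\frac{h_*}{d_j}\Big(1\wedge\frac{(y_j-u)_+}{d_j}\Big).\tag{11}$$

Weighting geometric quantile levels by their gaps is also the basis of [18]. What is specific to our model is part (c) below.

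**Lemma 3.** *The function $\varphi$ is nonincreasing, and:*

(a) *$0\le\varphi\le1$ and $\int\varphi^2dF\le64p$;*

(b) *$\int(\varphi(u-h_*)-\varphi(u+h_*))\,dF(u)\ge p/64$;*

(c) *$\omega(h_*)\le C_1p$, with an absolute constant $C_1$.*

**Proof.** Put $a_j=h_*\kappa^{j/2}/d_j$, so that $\sum a_j^2=1$. Then $\varphi(u)\le\sum a_j\kappa^{-j/2}1_{\{u<y_j\}}\le1$, and

$$\int\varphi^2dF\le32p\sum_{i,j}a_ia_j\kappa^{-|i-j|/2}\le64p.$$

For (b), note that $h_*\le d_j$. On $[y_{j-1},y_j]$ the $j$-th summand of $\varphi$ therefore contributes at least $(h_*/d_j)^2$ to the integrand. This interval has mass at least $p_j/32-32p_{j-1}\ge p_j/64$. Summing over $j$ gives (b).

For (c) we may take $F$ to be the distribution function of $U$. Let $\mathcal L(t)=E[e^{-tU}]$. For $y\ge0$ we have $(1-e^{-y})^2\le1-e^{-y^2}$. This is clear for $y\ge1$. For $y\le1$ it follows from $1-e^{-y}\le y/(1+y/2)$ and $y^2/(1+y^2)\le1-e^{-y^2}$. Consequently

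$$\frac{\mathcal L(t)^2}{\mathcal L(2t)}=\exp\Big(-\int_0^\Delta\!\!\int\big(1-e^{-txe^{-\lambda\tau}}\big)^2\Pi(dx)\,d\tau\Big)\ge E[e^{-t^2Q}]\ge e^{-1}q(1/t).$$

Fix $r>0$ and put $t=1/r$. The upper semicontinuous function $F(u)e^{-u/(2r)}$ attains its maximum at some point $u_r$. Thus

$$F(u)\le F(u_r)\,e^{(u-u_r)/(2r)}\qquad\text{for all }u.\tag{12}$$

It follows that

$$E[e^{-tU};U>u_r]=\int_{u_r}^\infty te^{-tu}(F(u)-F(u_r))\,du\le F(u_r)e^{-tu_r}\le E[e^{-tU};U\le u_r].$$

By the Cauchy-Schwarz inequality, $\mathcal L(t)^2\le4F(u_r)\mathcal L(2t)$. Hence $q(r)\le4eF(u_r)$.

We insert this in the first formula of (10) and split the integral according to the position of $u_r$. If $u_r<y_1$, then $F(u_r)\le32\kappa p$. Suppose instead that $y_j\le u_r<y_{j+1}$, where $1\le j\le K$ and $y_{K+1}=\infty$. Then $F(u_r)\le2^{20}p_j$, and (12) gives

$$p_{j-1}/32\le F(y_{j-1})\le2^{20}p_j\,e^{-d_j/(2r)}.$$

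So in this case $r\ge cd_j$. Altogether $\omega(h_*)\le Cp+Ch_*^2\sum_jp_j/d_j^2=2Cp$. ∎

**Theorem 1.** *For every nonzero driftless subordinator and every $h>0$,*

$$c\,\omega(h)\le H^2(U,U+h)\le C\,\omega(h),\qquad c\,E[1/Q]\le I(U)\le C\,E[1/Q].$$

*The constant $c$ is absolute, and $C$ depends only on $\lambda\Delta$.*

**Proof.** By a change of time unit we may take $\Delta=1$. The upper bound for $H^2$ follows from Lemmas 1 and 2 by conditioning on $J$.

For the lower bound put $p=\omega(h)/(2C_1+2\kappa)$. Take $y_j=F^{-1}(p_j)$ for all $j$ with $p_j<1$. These are knots of level $p$. If two of them coincide, $U$ has an atom of mass at least $p$. By (4) this atom is at zero, while $U+h>0$. Hence $H^2(U,U+h)\ge p$.

Otherwise Lemma 3(c) gives $\omega(h_*)<\omega(h)$, so $h_*<h$. Write $H=H(U,U+h)=H(U,U-h)$. By Lemma 3(a), Lemma 3(b) and (A1),

$$p/64\le E[\varphi(U-h)]-E[\varphi(U+h)]\le32H\sqrt p+2H^2.$$

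Thus $H^2\ge cp$.

The characterization of the Sobolev space $W^{1,2}$ by difference quotients gives $I(U)=4\sup_{h>0}h^{-2}H^2(U,U+h)$. Since $\sup_{h>0}h^{-2}\omega(h)=E[1/Q]$, the bounds for $I(U)$ follow. ∎

### 3.3 The bivariate model

Let $P_\theta(v,\cdot)$ be the law of $(V_1,X_1)$ given $V_0=v$, and put

$$\mathcal H^2(\theta,\theta')=\int H^2\big(P_\theta(v,\cdot),P_{\theta'}(v,\cdot)\big)\,\pi_\lambda(dv).$$

Thus $\mathcal H$ is the Hellinger distance between the two laws of $(V_0,V_1,X_1)$ obtained when both chains start from $\pi_\lambda$.

**Theorem 2.** *Under Assumption 1, for $\theta,\theta'\in\Theta$,*

$$\mathcal H^2(\theta,\theta')\asymp\omega(|\lambda-\lambda'|)+\chi_\lambda(|\mu-\mu'|)+(\beta-\beta')^2+(\rho-\rho')^2.$$

**Proof.** Put $h=|\lambda-\lambda'|$. By (5), $h^2\le C\omega(h)$.

*Upper bound.* We add $J$ to the observations, which can only increase the distance. The law of $(V_0,J)$ is the same under both parameters. For $h>0$, Lemma 1 bounds the squared distance between the laws of $(V_0,J,V_1)$ by $CE[(1+V_0+Z)^2T(h)]$.

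Adding a jump increases $Z$ and does not increase $T(h)$. By Harris' inequality, a square integrable increasing functional of a Poisson process and a square integrable decreasing one have nonpositive covariance [14, Theorem 20.4]. With Lemma 2 our bound is therefore at most $CE[(1+V_0+Z)^2]\,\omega(h)$.

By (3), the return $X_1$ is Gaussian given $(V_0,J,V_1)$. Its variance is $Y=(V_0+Z-V_1)/\lambda$ under $\theta$, and $\lambda Y/\lambda'$ under $\theta'$. The triangle inequality and (A2) give

$$\mathcal H^2\le C\Big(\omega(h)+\chi_\lambda(|\mu-\mu'|)+(\beta-\beta'\lambda/\lambda')^2E[Y]+(\rho-\rho')^2E[Z^2/Y]+h^2\Big).$$

It remains to bound $E[Z^2/Y]$. On $\{Z>0\}$, formula (4) gives $Y\ge c\sum J_j(\tau_j+V_0/Z)$. By the Cauchy-Schwarz inequality, $Z^2/Y\le C\sum J_j/(\tau_j+V_0/Z)$. Averaging over the ages and using (7), we get

$$E[Z^2/Y]\le CE[Z\log(1+\Delta Z/V_0)]\le C.$$

*Lower bound, first term.* Let $a(v)$ be the Hellinger distance between the two laws of $V_1$ given $V_0=v$. With primes referring to $\theta'$, we have $a(v)=H((\gamma-\gamma')v+U,\,U')$. Therefore

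$$a(v)+a(\tilde v)\ge H\big(U,\ U+(\gamma-\gamma')(v-\tilde v)\big).$$

Square this and integrate over independent $V_0,\tilde V_0$ with law $\pi_\lambda$. Theorem 1 and (5) give

$$\mathcal H^2\ge c\,\omega(h)\,E[1\wedge(V_0-\tilde V_0)^2]\ge c\,\omega(h).$$

The last step holds because the expectation is positive and continuous in $\lambda$. In particular $h\le C\mathcal H$.

*Lower bound, last two terms.* We use three of the statistics of [11]. For the chain with parameter $\theta'$ started from $\pi_\lambda$,

$$E'\big[(1,V_0,V_1)^\top X_1\big]=M(\lambda,\lambda')\,(\mu',\beta',\rho')^\top,\qquad M(\lambda,\lambda')=E'\big[(1,V_0,V_1)^\top(\Delta,Y,Z)\big].$$

By (4) the matrix $M$ is bounded and Lipschitz in $\lambda'$. Since $V_0$ and $Z$ are independent,

$$\det M(\lambda,\lambda)=\Delta\operatorname{Cov}(V_0,Y)\operatorname{Cov}(V_1,Z)=\Delta\epsilon^2\operatorname{Var}(V_0)\int x^2\,\Pi(dx)\ge c.$$

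The three statistics have bounded second moments by Assumption 1. So (A1) gives

$$|\mu-\mu'|+|\beta-\beta'|+|\rho-\rho'|\le C(\mathcal H+h)\le C\mathcal H.$$

*Lower bound, second term.* If $\Pi$ is infinite, the claim follows from the last display and (7). If $\Pi$ is finite and $h>0$, then $\mathcal H^2\ge cP(Q=0)$, which suffices because $\chi_\lambda\le1$.

If $\Pi$ is finite and $h=0$, we restrict the Hellinger integral to $\{V_1=\gamma V_0\}=\{Z=0\}$. By (A2),

$$\mathcal H^2\ge cE\Big[1\wedge\frac{((\mu-\mu')\Delta+(\beta-\beta')\epsilon V_0)^2}{\epsilon V_0}\Big].$$

As $Y\ge\epsilon V_0$, this implies $\chi_\lambda(|\mu-\mu'|)\le C\mathcal H^2+C(\beta-\beta')^2\le C\mathcal H^2$. ∎

## 4 The optimal rates

### 4.1 Lower bounds

Theorem 2 suggests measuring the errors of an estimator $\hat\theta$ by

$$e_1=\omega(|\hat\lambda-\lambda|),\quad e_2=\chi_\lambda(|\hat\mu-\mu|),\quad e_3=(\hat\beta-\beta)^2,\quad e_4=(\hat\rho-\rho)^2.$$

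**Theorem 3.** *Under Assumption 1 there is $c_0>0$ such that, for every nonempty open set $O\subset\Theta$,*

$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{\theta\in O}P_\theta(ne_k\ge c_0)\ge\tfrac14.$$

*This holds for $k=2,3,4$, and also for $k=1$ if $\Pi$ is infinite. The estimators may depend on $\Pi$.*

**Proof.** We treat $k=1$; the other cases are the same. Choose $h_n\to0$ with $n\omega(h_n)=c_0$. Fix an interior point $\theta\in O$, and obtain $\theta_n$ by adding $2h_n$ to $\lambda$. By Theorem 2 and (5), $s:=n\mathcal H^2(\theta,\theta_n)\le Cc_0$.

First start both chains from $\pi_\lambda$. Let $(1+\xi_i)^2$, with $\xi_i\ge-1$, be the likelihood ratio of the absolutely continuous part of the $i$-th transition. Let $H_i$ be the Hellinger distance between the two transition laws from $V_{i-1}$. Under $P_\theta$ and given the past, $\xi_i$ has mean $-H_i^2/2$ and second moment at most $H_i^2$. Hence

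$$E\sum\xi_i^2\le s,\qquad E\Big|\sum\xi_i\Big|\le\sqrt s+s/2.$$

On $\{\sum\xi_i^2\le1/4\}$ we have $\sum\log(1+\xi_i)\ge\sum\xi_i-\sum\xi_i^2$. So the total variation distance, which equals $E[(1-\prod(1+\xi_i)^2)_+]$, is at most $1/4$ if $c_0$ is small enough.

Restoring the stationary initial law under $\theta_n$ adds $o(1)$, by Section 2.3. No estimate is at distance less than $h_n$ from both values of $\lambda$. For large $n$ the two probabilities of an error of at least $h_n$ therefore sum to at least $1/2$. ∎

### 4.2 The estimating functions for the mean reversion

Put $n_0=\lfloor n/3\rfloor$ and $N=\lfloor n_0/4\rfloor$, and divide the indices $1,\dots,3n_0$ into three consecutive blocks of equal length. Let $v_*-\delta$ and $v_*+\delta$ be the empirical terciles of $V_1,\dots,V_{n_0}$. Call a later index $i$ *low* if $V_{i-1}\le v_*-\delta$, *high* if $V_{i-1}\ge v_*+\delta$, and *middle* otherwise.

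Let $D_n$ be the event that the second and the third block each contain at least $N$ indices of each type. In each of these blocks we keep only the first $N$ indices of each type. For $g\in[0,1]$ define the residuals

$$R_i(g)=V_i-g(V_{i-1}-v_*)=U_i+\gamma v_*+(g-\gamma)(v_*-V_{i-1}).$$

Their slope in $g$ is at least $\delta$ for low indices and at most $-\delta$ for high indices. For middle indices it is at most $\delta$ in absolute value.

Let $A_l(g)$, $B_l(g)$, $M_l(g)$ be the $l$-th smallest low, high and middle residual of the second block. For each power of two $m\in[2,2^{-24}N]$ we construct an interval $I_m$ in three steps.

1. Let $\tilde g$ be the smallest $g\in[0,1]$ such that
$$A_l(g)\le B_{4l}(g)\quad\text{and}\quad B_l(g)\le A_{4l}(g)\tag{13}$$
for all powers of two $l\in[m,N/16]$. Put $\tilde g=0$ if there is none.

2. Put $l_j=16m\kappa^j$ and $y_j=M_{l_j}(\tilde g)$ for all $j\ge0$ with $l_j\le N/64$. If two of the $y_j$ coincide, put $I_m=\{\tilde g\}$.

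3. Otherwise form $\varphi$ from the $y_j$ by (11). Using the third block, put
$$G(g)=\sum_{i\text{ high}}\varphi(R_i(g))-\sum_{i\text{ low}}\varphi(R_i(g)),\qquad I_m=\{g\in[0,1]:|G(g)|\le m/32\}.$$

The function $G$ is continuous and nondecreasing. It is a martingale estimating function with predictable signs, in which the unknown centering constant cancels.

Let $\hat\gamma_n$ be the midpoint of $\bigcap_{m'\ge m}I_{m'}$, for the smallest $m$ that makes this set nonempty. Put $\hat\gamma_n=1$ if there is no such $m$ or if $D_n$ fails. Our estimator is $\hat\lambda_n=-\Delta^{-1}\log\hat\gamma_n$. It depends on neither $\Pi$ nor $\Theta$.

Residuals from two groups of covariates are also compared in [5]. Intersecting intervals over confidence levels is a device from [7].

### 4.3 The rate of convergence

**Lemma 4.** *There are absolute constants $c,C$ with the following property. On $D_n$, outside an event of probability at most $Ce^{-cm}$, we have $\gamma\in I_m$ and*

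$$\omega(\delta|g-\gamma|)\le Cm/N\qquad\text{for all }g\in I_m.$$

**Proof.** Condition on the first block. Let $F$ be the distribution function of $U+\gamma v_*$, and put $x_l=F^{-1}(l/N)$.

The type of an index $i$ is known before $U_i$ is drawn. By optional skipping, the retained residuals $R_i(\gamma)$ of the three types in a block form independent iid samples from $F$, independent of the preceding blocks. Here we complete short samples by independent copies, so that we never condition on $D_n$.

By Chernoff's bounds, outside an event of probability $Ce^{-cm}$,

$$x_{l/2}\le A_l(\gamma),\ B_l(\gamma),\ M_l(\gamma)\le x_{2l}\tag{14}$$

for all powers of two $l\in[m,N/4]$. Then $\gamma$ satisfies (13), so $\tilde g$ does too.

Put $s=\delta|\tilde g-\gamma|$. If $\tilde g\ge\gamma$, then for each $l$ in (13),

$$x_{l/2}+s\le A_l(\tilde g)\le B_{4l}(\tilde g)\le x_{8l}-s.$$

If $\tilde g<\gamma$, the same holds with $A$ and $B$ exchanged. Hence

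$$s\le x_{16k}-x_k\qquad\text{for all powers of two }k\in[m/2,N/32].\tag{15}$$

We also have $|y_j-M_{l_j}(\gamma)|\le s$. Applying (14), and (15) with $k=l_j/32$ and $k=2l_j$, we obtain

$$x_{l_j/32}\le y_j\le x_{32l_j}.$$

So the $y_j$ are knots of level $p=16m/N$. The condition $K\ge1$ follows from $m\le2^{-24}N$, and $p_K\ge2^{-20}$ from the maximality of $K$.

If $y_{j-1}=y_j$, then (15) with $k=32l_{j-1}$ gives $s\le x_{l_j/32}-x_{32l_{j-1}}\le0$. Thus $I_m=\{\gamma\}$, and we are done.

Otherwise condition also on the second block, which fixes $\varphi$ and $h_*$. The variable $G(\gamma)$ is a sum of $N$ independent centered differences, each bounded by $1$. By Lemma 3(a) its variance is at most $128Np=2048m$. Bernstein's inequality gives $|G(\gamma)|\le m/32$ outside an event of probability $2e^{-cm}$.

Write $R_i=R_i(\gamma)$. Simultaneously for all $g\ge\gamma+h_*/\delta$,

$$G(g)-G(\gamma)\ge\sum_{i\text{ high}}\big(\varphi(R_i-h_*)-\varphi(R_i)\big)+\sum_{i\text{ low}}\big(\varphi(R_i)-\varphi(R_i+h_*)\big).$$

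The summands are independent and lie in $[0,1]$. By Lemma 3(b) their total mean is at least $Np/64=m/4$. So the sum is at least $m/8$ outside an event of probability $e^{-m/32}$. No such $g$ then belongs to $I_m$.

The values $g\le\gamma-h_*/\delta$ are excluded in the same way. Lemma 3(c) completes the proof. ∎

**Theorem 4.** *Under Assumption 1, for all $x>0$,*

$$\limsup_{n\to\infty}\ \sup_{\theta\in\Theta}P_\theta\big(n\,\omega(|\hat\lambda_n-\lambda|)>x\big)\le Ce^{-cx}.$$

**Proof.** Apply Lemma 7 to indicators of half-lines, on a finite grid of stationary quantiles. It shows that the empirical distribution function of $V$ in each block converges uniformly to the stationary one, in probability and uniformly in $\theta$. So each type has limiting frequency $1/3$. By Section 2.3 the stationary distribution functions are equicontinuous. Hence there is $\delta_0>0$ with $\inf_\theta P_\theta(D_n\cap\{\delta\ge\delta_0\})\to1$.

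Fix $m$, let $n$ be large, and apply Lemma 4 to all $m'\ge m$. Outside an event of probability $Ce^{-cm}+o(1)$, all the intervals $I_{m'}$ contain $\gamma$. Then $\hat\gamma_n\in I_m$, and

$$\omega(\delta_0|\hat\gamma_n-\gamma|)\le Cm/N.$$

For large $n$ this forces $|\hat\gamma_n-\gamma|\le\gamma/2$, and so $|\hat\lambda_n-\lambda|\le C|\hat\gamma_n-\gamma|$. By (5), $n\,\omega(|\hat\lambda_n-\lambda|)\le C_2m$, where $C_2$ does not depend on $m$.

Take the largest power of two $m$ with $C_2m\le x$. Small values of $x$ are covered by enlarging $C$. ∎

We can now answer the question of the introduction.

**Corollary 1.** *Under Assumption 1 the following are equivalent:*

(a) *$E[1/Q]<\infty$;*

(b) *$I(U)<\infty$;*

(c) *$\mathcal H(\theta,\theta')\asymp|\theta-\theta'|$ on $\Theta$.*

*If they hold, no component of $\theta$ can be estimated faster than $n^{-1/2}$ uniformly on an open set. If they fail, then $\sqrt n(\hat\lambda_n-\lambda)\to0$ in probability, uniformly on $\Theta$.*

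**Proof.** We have $\omega(h)/h^2\uparrow E[1/Q]$ as $h\downarrow0$. Condition (a) forces $\Pi$ to be infinite, so that (7) applies. Theorems 1 to 3 now give the equivalence and the first conclusion. If (a) fails, then $n\omega(t/\sqrt n)\to\infty$ for every $t>0$, and Theorem 4 applies. ∎

### 4.4 The remaining parameters

Suppose that all moments of $V_0$ are finite. By [11, Theorem 2], the explicit estimators of $\mu,\beta,\rho$ given there have errors $O_P(n^{-1/2})$. We keep those for $\beta$ and $\rho$.

Let $\mathcal T$ be the set of indices $i\le n$ at which $V_i/V_{i-1}$ is minimal. If $|\mathcal T|\ge2$, regress $X_i$ on $V_{i-1}$ over $i\in\mathcal T$, with weights $1/V_{i-1}$, and let $\Delta\hat\mu_n$ be the intercept. Otherwise let $\hat\mu_n$ be the estimator of [11].

**Theorem 5.** *If all moments of $V_0$ are finite, then for each $\theta\in\Theta$ these estimators satisfy $n(e_2+e_3+e_4)=O_{P_\theta}(1)$.*

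**Proof.** Only $e_2$ needs an argument. If $\Pi$ is infinite, $U$ has a density, so $|\mathcal T|=1$ almost surely. The claim then follows from (7).

Let $\Pi$ be finite. With probability tending to one, $\mathcal T$ equals $\mathcal T_0=\{i\le n:Z_i=0\}$ and has at least two elements. For $i\in\mathcal T_0$,

$$X_i=\mu\Delta+\beta\epsilon V_{i-1}+\sqrt{\epsilon V_{i-1}}\,W_i.$$

Put $S_k=\sum_{i\in\mathcal T_0}V_{i-1}^k$. Given the variance path, $\Delta(\hat\mu_n-\mu)$ is centered normal with variance $\epsilon/(S_{-1}-S_0^2/S_1)$. By the ergodic theorem and Jensen's inequality,

$$\frac{S_0^2}{S_1S_{-1}}\to\frac1{E[V_0]\,E[1/V_0]}\in[0,1).$$

So this variance is eventually at most $C/S_{-1}$.

Fix $x>0$ and choose $h_n$ with $n\chi_\lambda(h_n)=x$. Put $f(v)=1\wedge h_n^2/(\epsilon v)$ and $\Sigma=\sum_{i\in\mathcal T_0}f(V_{i-1})$. Since $Y\ge\epsilon V_0$, we have $E[\Sigma]\ge P(Z=0)\,x$.

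The difference $\Sigma-P(Z=0)\sum_{i\le n}f(V_{i-1})$ is a martingale sum with variance at most $nE[f(V_0)]$. With Lemma 7 this gives $\operatorname{Var}\Sigma\le CE[\Sigma]$. Hence $h_n^2S_{-1}/\epsilon\ge\Sigma\ge cx$ with probability at least $1-C/x$. Chebyshev's inequality now gives $P(|\hat\mu_n-\mu|>h_n)\le C/x+o(1)$. ∎

## 5 Illustrations

### 5.1 The $\Gamma$-OU and IG-OU models

If $V_0$ is gamma distributed with shape $\nu$, then $\Pi$ is finite and $\omega(0+)>0$. Theorem 4 reduces to the known exact recovery of $\lambda$. Moreover $\chi_\lambda(h)\asymp E[1\wedge h^2/V_0]$. The optimal error for $\mu$ is therefore of order

$$n^{-1/(2\nu)}\quad(\nu<1),\qquad (n\log n)^{-1/2}\quad(\nu=1),\qquad n^{-1/2}\quad(\nu>1).$$

If $V_0$ is inverse Gaussian, $\Pi$ has a density of order $x^{-3/2}$ near zero. The inner integral in (6) grows like $s^{1/4}$, so $E[1/Q]<\infty$. Here the estimator of [11] has the optimal rate for all four parameters.

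### 5.2 A gamma driving process

Let $\Pi(dx)=ax^{-1}e^{-bx}dx$. The inner integral in (6) is $\frac a2\log s+O(1)$ as $s\to\infty$. The optimal error for $\lambda$ is of order

$$n^{-1/(a\Delta)}\quad(a\Delta<2),\qquad (n\log n)^{-1/2}\quad(a\Delta=2),\qquad n^{-1/2}\quad(a\Delta>2).$$

Thus infinite activity does not make the model regular. For $a\Delta<2$ the rate of the smallest ratio, studied in [3], is optimal. For $a\Delta=2$ both that estimator and the one of [11] miss the optimal rate.

### 5.3 A lacunary Lévy measure

Let $\Delta=1$, $N_1=1$ and $N_{k+1}=\exp(2e^{3N_k})$. Let $\Pi$ have mass $N_k$ at the point $2^{-k}/N_k$, for each $k\ge1$. Then $\int x\,\Pi(dx)=1$, and all moments are finite.

For large $t$ with $N_k\le t<N_{k+1}$, the jumps of the $(k+1)$-th size alone give

$$-\log E[e^{-tZ}]\ge2^{-k-2}t\ge\sqrt t.$$

Since $U\ge\gamma Z$, all negative moments of $U$ are finite. The smallest ratio $V_i/V_{i-1}$ exceeds $\gamma$ by at least $\min U_i/\max V_{i-1}$. It therefore converges more slowly than any power of $n$.

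On the other hand, the first $k$ jump sizes are absent from an interval with probability at least $e^{-2N_k}$. The other sizes contribute at most $1/(2N_{k+1})$ to $E[Q]$. By Markov's inequality, $\omega(N_{k+1}^{-1/2})\ge e^{-2N_k}/2$. For $n_k=\lfloor e^{3N_k}\rfloor$, Theorem 4 gives

$$P_\theta\big(|\hat\lambda_{n_k}-\lambda|\le e^{-n_k}\big)\to1.$$

Here the many tiny jumps act almost like a drift. They keep $U$ away from zero while hardly smoothing its law.

## 6 Further developments

The numerical constants in Section 4.2 were chosen to keep the proofs short. The construction only starts at $N=2^{25}$, so it shows that the optimal rate is attainable but is not a practical procedure. A usable version would need finer knots and calibrated thresholds.

We have not determined limit distributions or sharp constants, and we have not treated the estimation of $\Pi$. All results also rely on exact observation of the variance. It would be of interest to know how much of the gain over $n^{-1/2}$ survives when a noisy proxy is used instead.

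## Appendix A: Hellinger distance and Fisher information

Write $H=H(P,P')$. Factoring $dP'-dP$ and applying the Cauchy-Schwarz inequality gives

$$\Big|\int f\,dP'-\int f\,dP\Big|\le\min\Big\{H\big(\|f\|_{L^2(P)}+\|f\|_{L^2(P')}\big),\ \ 2H\|f\|_{L^2(P)}+H^2\|f\|_\infty\Big\}.\tag{A1}$$

For normal laws with variances $s,s'$, direct calculation gives

$$H^2\big(N(m,s),N(m',s)\big)\asymp1\wedge\frac{(m-m')^2}s,\qquad H^2\big(N(m,s),N(m,s')\big)\le C\Big(\frac{s'}s-1\Big)^2.\tag{A2}$$

Let $R_1,R_2,R_3$ be independent. If their densities have finite total variations $b_1,b_2,b_3$, then by [2, Proposition 4.1]

$$I(R_1+R_2+R_3)\le\tfrac12(b_1b_2+b_1b_3+b_2b_3).\tag{A3}$$

For arbitrary independent $R_1,R_2$, Stam's inequality [17] states that

$$1/I(R_1+R_2)\ge1/I(R_1)+1/I(R_2).\tag{A4}$$

In particular, adding an independent summand does not increase $I$. So (A4) extends to convergent series of independent terms.

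The next lemma uses the dual description of the Hellinger distance, familiar from entropy-transport theory [15].

**Lemma 5.** *Let $(\Phi_t)_{0\le t\le1}$ have $C^1$ paths with uniformly bounded derivative. If $|E[f'(\Phi_t)\dot\Phi_t]|\le B\|f(\Phi_t)\|_2$ for all $t$ and all $f\in C_b^1$, then $H^2(\Phi_0,\Phi_1)\le B^2/4$.*

**Proof.** For $a,b\ge0$ we have $(\sqrt a-\sqrt b)^2=\sup_{z>-1}\big(bz/(1+z)-az\big)$. By truncation and approximation, $H^2(\Phi_0,\Phi_1)$ is the supremum of

$$E\Big[\frac{f(\Phi_1)}{1+f(\Phi_1)}\Big]-E[f(\Phi_0)]$$

over $f\in C^1_b$ with $\inf f>-1$. For such $f$ put $f_t=f/(1+tf)$. Then $\partial_tf_t=-f_t^2$, so

$$\frac d{dt}E[f_t(\Phi_t)]\le B\|f_t(\Phi_t)\|_2-\|f_t(\Phi_t)\|_2^2\le B^2/4.$$

Integrating over $t$ proves the claim. ∎

**Lemma 6.** *Let $I(R)<\infty$, let $\ell>0$, and let $\Xi$ be uniform on $[0,1]$ and independent of $R$. For bounded measurable $f$ and either choice of sign,*

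$$(E|f(R)|)^2\le\big(1+2\ell\,I(R)^{1/2}\big)\,E[f(R\pm\ell\Xi)^2].$$

**Proof.** By reflection it suffices to treat the plus sign. Let $\psi$ and $\Psi$ be the density and distribution function of $R$. The density of $R+\ell\Xi$ is $\bar\psi(u)=\ell^{-1}\int_{u-\ell}^u\psi$.

Let $\mathcal M$ be the left-sided Hardy-Littlewood maximal function of $|\psi'/\psi|\circ\Psi^{-1}$ on $(0,1)$. The one-sided maximal inequality gives $\|\mathcal M\|_2\le2I(R)^{1/2}$. Moreover

$$\psi(u)\le\bar\psi(u)+\int_{u-\ell}^u|\psi'|\le\bar\psi(u)\big(1+\ell\,\mathcal M(\Psi(u))\big).$$

Hence $\int\psi^2/\bar\psi\le1+2\ell I(R)^{1/2}$. The claim follows from $(\int|f|\psi)^2\le\int f^2\bar\psi\cdot\int\psi^2/\bar\psi$. ∎

## Appendix B: A variance bound

**Lemma 7.** *For every nonincreasing $f:[0,\infty)\to[0,1]$, every $n$ and every $\theta\in\Theta$,*

$$\operatorname{Var}\Big(\sum_{i=0}^{n-1}f(V_i)\Big)\le Cn\,E[f(V_0)].$$

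**Proof.** Write $V_k=\gamma^kV_0+R$, where $R=\sum_{i=1}^k\gamma^{k-i}U_i$ is independent of $V_0$. As $f(V_k)\le f(R)$,

$$\operatorname{Cov}(f(V_0),f(V_k))\le E[f(V_0)]\;E[f(R)-f(R+\gamma^kV_0)].$$

Fix $x>0$ with $\Pi[x,\infty)>0$. With probability at least $1-e^{-ck}$, some interval with index in $(k/2,k]$ contains a jump of size at least $x$. On that event, given the jump sizes in each interval, $R$ has a density bounded by $C\gamma^{-k/2}$.

Since $\int_0^\infty(f(u)-f(u+h))\,du\le h$, the last expectation above is at most $e^{-ck}+C\gamma^{k/2}E[V_0]$. This is summable in $k$, uniformly on $\Theta$. ∎
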